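\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\eps}{\varepsilon}
\newcommand{\epR}{\hfill$\lozenge$}

\title{A sharp transfer from drift estimation to the\\ Markowitz portfolio selection problem}
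\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the continuous-time Markowitz problem with known volatility and a constant unknown drift. The investor has $\tau$ years of price history, a horizon of $T$ years, and no prior. Performance is measured by $\log(1+Sh^2)$, where $Sh$ is the positive part of the Sharpe ratio; its optimal value is $T|\theta|^2$ when the vector $\theta$ of market prices of risk is known. For $T<\tau$, take any estimator of $\theta$ that uses
\[
s_*=\big(\sqrt{\tau+T}-\sqrt{2T}\big)^2
\]
years of data and has finite mean squared error $r(\theta)$. We prove that there exists a single strategy that loses at most $T\,r(\theta)$ for every $\theta$, with a corresponding guarantee under every prior. This holds in every dimension and needs no tail condition on the estimator. The length $s_*$ is exact: with a longer sample, no dimension-free multiple of $r$ bounds the loss. Conversely, such a guarantee under every prior yields an estimator with risk at most $r$ from $\tau+T$ years of data. A weighted version covers all $\tau$ and $T$. The proof rests on a transport inequality for the learning curve of a Bayesian filter, and gives existence of the strategy rather than a closed form. As applications, we find the exact asymptotic minimax loss for sparse drifts when $T<\tau$, and we show that the Bayesian Markowitz risk premium is determined by an entropy-penalized logarithmic growth, up to a sharp factor $3$ in the horizon.
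\end{abstract}

\section{Introduction}

The mean-variance criterion of \citet{Markowitz} was solved in continuous time by \citet{ZhouLi}. The solution requires the expected returns of the assets, which are hard to estimate even from decades of data \citep{Merton}. How much of the optimal Sharpe ratio survives when they must be learned is therefore a basic question of portfolio selection.

One answer is to put a prior on the drift and to filter, as in \citet{KZ} and \citet{XiongZhou}. Our starting point is the work of \citet{DNP}. They characterize the Bayesian Markowitz strategy for a general multidimensional prior through a semi-linear equation, and write its Sharpe ratio as $\sqrt{e^R-1}$, where $R$ is called the Bayesian risk premium. For Gaussian priors they compute $R$ and measure the value of learning. Their analysis leaves two questions open. How is $R$ related to the quality of learning when the prior is not Gaussian? And what can be achieved by an investor who does not know the prior? Recent robust versions of the problem \citep{Au,BM} still start from a prior.

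Another answer is to use a good estimator. In one period this has a long tradition \citep{Jorion,KanZhou,DNX}. It also works for dynamic criteria that are additive in time. The loss of logarithmic growth is an integrated squared error \citep{KKR}, a fact with a counterpart in density prediction \citep{GLX}, and \citet{Lee} bounds the loss of expected profit under transaction costs by a sum of mean squared errors. The dynamic Markowitz criterion is different, because errors compound. Plugging an estimate $\hat\theta$ into the optimal feedback costs $\log\E\exp(T|\hat\theta-\theta|^2)$ in the associated quadratic problem. This quantity is governed by rare events, and can be infinite when the mean squared error is tiny; see \citet{Merhav} for lower bounds on such moments. The guarantees known to us concern particular procedures. \citet{HJZ} prove a sublinear Sharpe ratio regret for a reinforcement learning algorithm, and \citet{DGW} compute high-dimensional limits for a family of regularized multiperiod policies.

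We prove a general transfer principle. The volatility is known and the drift is constant. The investor has a history of length $\tau$, a horizon $T$, and no prior. Call \emph{cost} the shortfall in $\log(1+Sh^2)$ relative to an investor who knows the drift. Our main result, Theorem \ref{th:main}, has three parts.
\begin{itemize}
\item For $T<\tau$, if some estimator has finite risk $r(\theta)$ from $s_*=(\sqrt{\tau+T}-\sqrt{2T})^2$ years of data, then some strategy has cost at most $Tr(\theta)$, simultaneously for all $\theta$. For arbitrary $\tau$ and $T$, the cost is at most the integral of the risk, as a function of the sample length, against an explicit kernel. Short-selling constraints are allowed.
\item Conversely, an unconstrained cost guarantee that holds under every prior is at least $T$ times the risk of some estimator using $\tau+T$ years.
\item The length $s_*$, the factor $T$ and the whole kernel are the best possible among dimension-free bounds.
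\end{itemize}
Every mean squared error bound in the Gaussian sequence model thus becomes a Sharpe ratio bound for dynamic trading. When $T/\tau$ is small, $s_*$ and $\tau+T$ are both close to $\tau$, and the two problems are asymptotically equivalent. The strategy is obtained by convex minimization and a passage to the limit, and we make no claim about computing it. For monotone estimators we also give an explicit strategy with slightly worse constants.

The main tool is Theorem \ref{th:transport}. It says that slowing down a Bayesian filter has an entropy price: delaying the resolution of one unit of variance from time $v$ to time $t$ costs at least $\frac12(\sqrt t-\sqrt v)^2$. To our knowledge this inequality is new. Its form recalls the inequality of \citet{Talagrand}, and the role of $\sqrt t$ recalls the sharp threshold theorem of \citet{TZ} for codes on the Gaussian channel. We use three known devices: the change of measure of risk-sensitive investment \citep{KN}, the duality between exponential criteria and entropy-penalized perturbations \citep{BJP}, and the addition of an auxiliary Gaussian channel, familiar in high-dimensional inference \citep{Mourrat}.

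Section \ref{sec:model} sets up the problem and reduces it to estimation under an exponential loss. Section \ref{sec:learning} proves the transport inequality. Section \ref{sec:main} contains the main theorem and examples. Section \ref{sec:impact} returns to the Bayesian risk premium and to the comparison between learning and non-learning strategies. Section \ref{sec:concl} concludes, and the remaining proofs are in the appendices.

\section{Markowitz problem without a prior law on the drift}\label{sec:model}

Fix $\tau\ge0$ and $T>0$, and put $H=\tau+T$. The interest rate is zero and the prices of $n$ risky assets follow
\[
dS_t=\mathrm{diag}(S_t)(b\,dt+\sigma\,dW_t),\qquad 0\le t\le H .
\]
The investor observes prices from time $0$ and trades on $[\tau,H]$. The setting of \citet{DNP} is $\tau=0$.

\begin{assumption}
The matrix $\sigma$ is known and invertible. The drift $b$ is constant, and $\theta=\sigma^{-1}b$ belongs to a known nonempty set $\Theta\subset\R^n$, which may be $\R^n$.
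\end{assumption}

Observing prices amounts to observing $Y_t=\theta t+W_t$. We work on the canonical space of $Y$. Its law is $\P_\theta$, and these laws are all equivalent. Let $(\F_t)$ be the augmented natural filtration. For a prior $\mu$ we write $\P_\mu=\int\P_\theta\,\mu(d\theta)$, we denote by $B$ the random value of $\theta$, and we set
\[
F_\mu=\frac{d\P_\mu}{d\P_0}=\int e^{\theta\cdot Y_H-|\theta|^2H/2}\mu(d\theta).
\]

A strategy is a progressively measurable process $\alpha$ on $[\tau,H]$, equal to $\sigma^\intercal$ times the vector of amounts invested. It is admissible, written $\alpha\in\A$, if $\E_\theta\int_\tau^H|\alpha_t|^2dt<\infty$ for all $\theta\in\Theta$. Its gain is $X^\alpha_t=\int_\tau^t\alpha_u\cdot dY_u$, and $X^\alpha=X^\alpha_H$. Given a closed convex cone $C$, we write $\A_C$ for the admissible strategies with values in $C$, and $\Pi$ for the projection onto $C$. Short selling is excluded by $C=\sigma^\intercal\R_+^n$.

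When $X^\alpha$ is square integrable under $\P_\mu$, let $Sh_\mu(\alpha)=(\E_\mu X^\alpha)^+/\sqrt{\mathrm{Var}_\mu X^\alpha}$, with $0/0=0$. The moments include the randomness of the history. Put $R_\mu(\alpha)=\log(1+Sh_\mu(\alpha)^2)$, and write $R_\theta$ when $\mu=\delta_\theta$. Minimizing a quadratic polynomial gives
\begin{equation}\label{eq:quad}
e^{-R_\mu(\alpha)}=\min_{c\ge0}\E_\mu(1-cX^\alpha)^2 .
\end{equation}
By Cauchy--Schwarz, $\E_0(\int_\tau^H|\alpha_t|^2dt)^{1/2}<\infty$, so $\E_0X^\alpha=0$. Applying Cauchy--Schwarz to $1=\E_0(1-cX^\alpha)$ gives the bound of \citet{HJ}:
\begin{equation}\label{eq:HJ}
R_\mu(\alpha)\le\log\E_0[1/F_\mu].
\end{equation}

An investor who is told $\theta$ can bring $\E_\theta(1-X^\alpha)^2$ down to $e^{-T|\theta|^2}$ and no further \citep{ZhouLi}. Under a prior $\mu$, she therefore reaches $e^{-R}=\int e^{-T|\theta|^2}\mu(d\theta)$. This is our benchmark.

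\begin{definition}
A function $\Lambda:\Theta\to[0,\infty)$ is an \emph{attainable cost} if there is $\alpha\in\A$ such that, for every finitely supported prior $\mu$ on $\Theta$,
\begin{equation}\label{eq:cost}
e^{-R_\mu(\alpha)}\le\int e^{\Lambda(\theta)-T|\theta|^2}\mu(d\theta).
\end{equation}
In particular $R_\theta(\alpha)\ge T|\theta|^2-\Lambda(\theta)$ for every $\theta\in\Theta$.
\end{definition}

As in the Bayesian case, the problem embeds into a quadratic one. Define
\[
L_\theta(\alpha)=T|\theta|^2+\log\E_\theta(1-X^\alpha)^2 .
\]

\begin{lemma}\label{lem:embed}
A strategy $\alpha$ attains $\Lambda$ if and only if there is $c\ge0$ with $L_\theta(c\alpha)\le\Lambda(\theta)$ for all $\theta\in\Theta$.
\end{lemma}

By \eqref{eq:quad}, the bound \eqref{eq:cost} then extends to every prior on $\Theta$ for which both sides are defined.

The next two lemmas link trading to estimation. For a progressively measurable process $p$, and for a prior $\nu$ with finite second moment, set
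\[
\ell_\theta(p)=\log\E_\theta\exp\int_\tau^H|p_t-\theta|^2dt,\qquad
m_\nu(t)=\E_\nu\big|B-\E_\nu[B|\F_t]\big|^2 .
\]
Each $\ell_\theta$ is convex, by H\"older's inequality. We call $m_\nu$ the \emph{learning curve} of $\nu$, and define it by the same formula for all $t\ge0$.

\begin{lemma}\label{lem:trade}
Let $p$ be bounded and progressively measurable, $\Theta_0$ a finite set, and $\eps>0$. There is $\alpha\in\A_C$ with
\[
\E_\theta(1-X^\alpha)^2\le\exp\big(\ell_\theta(p)-T|\Pi\theta|^2+\eps\big),\qquad\theta\in\Theta_0 .
\]
\end{lemma}

\begin{lemma}\label{lem:lower}
For $\alpha\in\A$ and every prior $\nu$ on $\Theta$ with finite second moment,
\[
\int L_\theta(\alpha)\,\nu(d\theta)\ge\int_\tau^Hm_\nu(t)\,dt .
\]
\end{lemma}

The last lemma passes from finite sets to $\Theta$.

\begin{lemma}\label{lem:compact}
Let $J_\theta(\alpha)$ be one of the functionals
\[
\E_\theta(1-X^\alpha)^2,\qquad \E_\theta\int_\tau^H|\alpha_t-\theta|^2dt,\qquad e^{\ell_\theta(\alpha)},
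\]
and let $w:\Theta\to[0,\infty)$. Suppose that for every finite $\Theta_0\subset\Theta$ and every $\eps>0$, some element of $\A_C$ satisfies $J_\theta\le w(\theta)+\eps$ on $\Theta_0$. Then some element of $\A_C$ satisfies $J_\theta\le w(\theta)$ on $\Theta$.
\end{lemma}

These four lemmas are proved in Appendix \ref{app:lemmas}. We shall also use the following form of the separation theorem.
\begin{quote}
(M) Let $f_1,\dots,f_N$ be real convex functions on a convex set. If $\inf\sum_i\nu_if_i\le0$ for every probability vector $\nu$, then $\inf\max_if_i\le0$.
\end{quote}

\section{Bayesian learning in a perturbed model}\label{sec:learning}

Let $\nu=(\nu_\theta)$ be a finitely supported prior. For each $\theta$ in its support, let $\Q_\theta$ be a probability on $\F_H$ equivalent to $\P_\theta$, and put
\[
\Ent=\sum_\theta\nu_\theta\,\KL(\Q_\theta|\P_\theta),
\]
where $\KL$ denotes relative entropy. Under $\Q$, the variable $B$ has law $\nu$, and given $B=\theta$ the path $Y$ has law $\Q_\theta$. After time $H$ we let $Y$ continue as a Brownian motion with drift $B$. The perturbed learning curve is
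\[
m_\Q(t)=\E^\Q\big|B-\E^\Q[B|\F_t]\big|^2 .
\]
Both $m_\Q$ and $m_\nu$ are nonincreasing and start from $V=\E|B-\E B|^2$. The times they need to fall to a level $x>0$ are
\[
t_\Q(x)=\mathrm{Leb}\{t\ge0:m_\Q(t)>x\},\qquad t_\nu(x)=\mathrm{Leb}\{t\ge0:m_\nu(t)>x\}.
\]

\begin{theorem}[Transport inequality for learning curves]\label{th:transport}
For every finitely supported prior and every such perturbation,
\[
\int_0^V\Big(\sqrt{t_\Q(x)}-\sqrt{t_\nu(x)}\Big)^2dx\le2\,\Ent .
\]
\end{theorem}

\begin{proof}
We may assume that $\Ent<\infty$ and $V>0$. By martingale representation and Girsanov's theorem, there are progressively measurable processes $h^\theta$, vanishing after $H$, such that $Y_u-\int_0^u(\theta+h^\theta_s)ds$ is a $\Q_\theta$-Brownian motion. With $h=h^B$ we have \citep{Follmer}
\begin{equation}\label{eq:follmer}
\E\int_0^\infty|h_u|^2du=2\,\Ent .
\end{equation}
All expectations in this proof are under $\Q$.

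\smallskip\noindent\textbf{1. A second channel.} Let $Z_v=Bv+W'_v$, where $W'$ is a Brownian motion independent of $(B,Y)$. Write $\langle\cdot\rangle$ and $\Cov$ for the conditional mean and covariance given $Y_{[0,u]}$ and $Z_{[0,v]}$, and set
\[
M(u,v)=\E|B-\langle B\rangle|^2,\qquad u,v\ge0 .
\]
Then $M(u,0)=m_\Q(u)$ and $M(0,v)=m_\nu(v)$. Comparison with sample means gives $M\le n/v$, and $M\le n/(u-H)$ for $u>H$. So $M$ tends to $0$ when either variable tends to infinity.

The posterior weight of $\theta$ is proportional to
\[
\nu_\theta\exp\Big(\int_0^u(\theta+h^\theta_s)\cdot dY_s-\frac12\int_0^u|\theta+h_s^\theta|^2ds+\theta\cdot Z_v-\frac{|\theta|^2v}2\Big).
\]
Apply It\^o's formula in one variable at a time. This gives the filtering equations \citep{FKK}
\[
d_u\langle B\rangle=\Cov(B,B+h_u)\,d\hat W_u,\qquad
d_v\langle f\rangle=\Cov(f,B)\,d\hat W'_v\quad(f=B\text{ or }f=h_u).
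\]
Here $\hat W$ is the innovation Brownian motion of $Y$ for fixed $v$, and $\hat W'$ is that of $Z$ for fixed $u$. Since $M=\E|B|^2-\E|\langle B\rangle|^2$, It\^o's isometry shows that $M$ is absolutely continuous in each variable, with
\[
A_1:=-\partial_uM=\E\|\Cov(B,B)+\Cov(B,h_u)\|^2,\qquad A_2:=-\partial_vM=\E\|\Cov(B,B)\|^2 ,
\]
where $\|\cdot\|$ is the Frobenius norm. Applied to the martingale $v\mapsto\langle h_u\rangle$, the isometry gives
\[
\int_0^\infty\E\|\Cov(h_u,B)\|^2dv\le\E|h_u|^2\qquad\text{for a.e. }u .
\]
By the triangle inequality, $(\sqrt{A_1}-\sqrt{A_2})^2\le\E\|\Cov(B,h_u)\|^2$. Transposition preserves the norm, so \eqref{eq:follmer} yields
\begin{equation}\label{eq:hell}
\int_0^\infty\!\!\int_0^\infty\big(\sqrt{A_1}-\sqrt{A_2}\big)^2du\,dv\le2\,\Ent .
\end{equation}

\noindent\textbf{2. Level sets of $M$.} Let $g\ge0$ be a Borel function. For fixed $u$, the change of variable $x=M(u,v)$ gives $\int g(M)A_2\,dv=\int_0^{m_\Q(u)}g(x)dx$. Integrating in $u$, and then exchanging the roles of $u$ and $v$, we get
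\begin{equation}\label{eq:push}
\iint g(M)A_2=\int_0^Vg\,t_\Q\,dx,\qquad\iint g(M)A_1=\int_0^Vg\,t_\nu\,dx .
\end{equation}
For $g=1$ these integrals are $\int m_\Q$ and $\int m_\nu$. They are finite, because $m_\nu$ decays exponentially for a finitely supported prior and $m_\Q(H+t)\le m_\nu(t)$.

The functions $t_\Q$ and $t_\nu$ are positive and finite on $(0,V)$. Take $g=\sqrt{t_\nu/t_\Q}$ on $(0,V)$ and $g=1$ elsewhere. From $2\sqrt{A_1A_2}\le g(M)A_2+A_1/g(M)$ and \eqref{eq:push} we obtain
\[
\iint\sqrt{A_1A_2}\le\int_0^V\sqrt{t_\Q t_\nu}\,dx .
\]
Expanding the square in \eqref{eq:hell} completes the proof.
\end{proof}

We now introduce the kernel of the main theorem. Let
\[
k(t)=\Big(T-\tfrac12\big(\sqrt H-\sqrt{t\wedge H}\big)^2\Big)^+,\qquad s_*=\Big(\big(\sqrt{H}-\sqrt{2T}\big)^+\Big)^2 ,
\]
and let $K$ be the measure on $[0,H]$ with $K([0,t])=k(t)$. It has mass $T$, and
\begin{equation}\label{eq:K}
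K(dt)=\frac{(T-\tau)^+}2\,\delta_0(dt)+\frac12\Big(\sqrt{H/t}-1\Big)\mathbf 1_{(s_*,H)}(t)\,dt .
\end{equation}
For all $t,v\ge0$,
\begin{equation}\label{eq:elem}
(t\wedge H-\tau)^+\le k(v)+\tfrac12\big(\sqrt t-\sqrt v\big)^2 .
\end{equation}
This is clear if $t\le\tau$ or $v\ge H$. If $v<H$, it holds for $t\ge H$ by the definition of $k$. It then holds for $\tau<t<H$, because $t-\frac12(\sqrt t-\sqrt v)^2$ increases with $t$.

\begin{prop}\label{prop:bayes}
Let $\nu$ be finitely supported, and let $\mathcal P$ be the set of progressively measurable processes with values in the convex hull of its support. Then
\[
\min_{p\in\mathcal P}\sum_\theta\nu_\theta\,\ell_\theta(p)\le\int m_\nu(t)\,K(dt).
\]
\end{prop}

\begin{proof}
The set $\mathcal P$ is bounded, closed and convex in $L^2(\P_0\otimes dt)$. The criterion is convex, and continuous by bounded convergence. Hence it has a minimizer $p^*$. Define
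\[
\frac{d\Q_\theta}{d\P_\theta}=\exp\Big(\int_\tau^H|p^*_t-\theta|^2dt-\ell_\theta(p^*)\Big),\qquad\bar p_t=\E^\Q[B|\F_t].
\]
Then $\bar p\in\mathcal P$. Differentiating the criterion at $p^*$ in the direction $\bar p-p^*$ gives
\[
0\le\E^\Q\int_\tau^H(p^*_t-B)\cdot(\bar p_t-p^*_t)\,dt=-\E^\Q\int_\tau^H|\bar p_t-p_t^*|^2dt .
\]
So $p^*=\bar p$. Computing the relative entropies, we find
\[
\sum_\theta\nu_\theta\ell_\theta(p^*)=\int_\tau^Hm_\Q(t)\,dt-\Ent=\int_0^V\big(t_\Q(x)\wedge H-\tau\big)^+dx-\Ent .
\]
By \eqref{eq:elem} and Theorem \ref{th:transport}, this is at most $\int_0^Vk(t_\nu(x))dx$. For $0<x<V$ we have $\{m_\nu>x\}=[0,t_\nu(x))$ with $t_\nu(x)>0$, and $K$ has no atom outside $0$. The last integral therefore equals $\int m_\nu\,dK$.
\end{proof}

\section{Solution to the prior-free Markowitz problem}\label{sec:main}

\subsection{Main result}

An \emph{estimation procedure} is a progressively measurable process $(\hat\theta_t)_{0\le t\le H}$. Its risk at time $t$ is $r_t(\theta)=\E_\theta|\hat\theta_t-\theta|^2$. An estimator \emph{based on $s$ years} is an $\F_s$-measurable random vector.

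\begin{theorem}\label{th:main}
Let $n\ge1$, $\tau\ge0$, $T>0$, and let $\Theta\subset\R^n$ be nonempty.
\begin{enumerate}
\item[(i)] Let $\hat\theta$ be an estimation procedure such that
\[
\Lambda(\theta)=\int r_t(\theta)\,K(dt)<\infty\qquad\text{for all }\theta\in\Theta .
\]
Then $\Lambda$ is an attainable cost. In particular, if an estimator based on $s_*$ years has finite risk $r$ on $\Theta$, there is $\alpha\in\A$ with
\begin{equation}\label{eq:headline}
\log\big(1+Sh_\theta(\alpha)^2\big)\ge T\big(|\theta|^2-r(\theta)\big)\qquad\text{for all }\theta\in\Theta .
\end{equation}
For any closed convex cone $C$, the same holds with $\alpha\in\A_C$ if $|\theta|^2$ is replaced by $|\Pi\theta|^2$ in \eqref{eq:cost} and \eqref{eq:headline}.
\item[(ii)] If $\Lambda$ is an attainable cost, there is an estimation procedure with
\[
\int_\tau^Hr_t(\theta)\,dt\le\Lambda(\theta)\qquad\text{for all }\theta\in\Theta .
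\]
In particular, some estimator based on $\tau+T$ years has risk at most $\Lambda/T$.
\item[(iii)] Let $K'$ be a finite measure on $[0,H]$. Suppose that in every dimension, and for every bounded procedure, some strategy satisfies $R_\theta(\alpha)\ge T|\theta|^2-\int r_t(\theta)K'(dt)$ for all $\theta\in\R^n$. Then
\[
K'([0,t))\ge K([0,t))\qquad\text{for all }t\in(0,H].
\]
In particular, if $s_*<s\le H$, there is no dimension-free constant $c$ such that $c\,r$ is attainable for every bounded estimator based on $s$ years. For $s=s_*$, the smallest such constant is $T$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i) and (ii)]
(i) Let $\Theta_0\subset\Theta$ be finite and let $\nu$ be a prior on $\Theta_0$. The posterior mean minimizes the Bayes risk, so $m_\nu(t)\le\sum_\theta\nu_\theta r_t(\theta)$ for every $t$. By Proposition \ref{prop:bayes},
\[
\inf_p\sum_\theta\nu_\theta\big(\ell_\theta(p)-\Lambda(\theta)\big)\le0 ,
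\]
where $p$ ranges over bounded progressively measurable processes. By (M), for each $\eps>0$ there is such a process with
\begin{equation}\label{eq:finite}
\ell_\theta(p)\le\Lambda(\theta)+\eps\qquad\text{for all }\theta\in\Theta_0 .
\end{equation}
Lemmas \ref{lem:trade} and \ref{lem:compact} now give $\alpha\in\A_C$ such that $\E_\theta(1-X^\alpha)^2\le e^{\Lambda(\theta)-T|\Pi\theta|^2}$ on $\Theta$. Integrate against $\mu$ and use \eqref{eq:quad}. For \eqref{eq:headline}, take the procedure equal to the given estimator for $t\ge s_*$, and recall that $K$ has mass $T$ and is carried by $[s_*,H]$.

(ii) By Lemmas \ref{lem:embed} and \ref{lem:lower}, every finitely supported prior $\nu$ on $\Theta$ satisfies
\[
\inf_p\sum_\theta\nu_\theta\,\E_\theta\int_\tau^H|p_t-\theta|^2dt=\int_\tau^Hm_\nu(t)\,dt\le\sum_\theta\nu_\theta\Lambda(\theta).
\]
Apply (M), and then Lemma \ref{lem:compact} with $C=\R^n$. This gives the procedure. Its time average over $[\tau,H]$ has risk at most $\Lambda/T$, by Jensen's inequality.
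\end{proof}

\begin{remark}[Financial interpretation]
For squared error, the investor's position lies between those of two statisticians, one with $s_*$ years of data and one with $\tau+T$ years. The years given up pay for protection against rare large errors, which the Markowitz feedback would compound. With $\tau=50$ and $T=1$, one has $s_*\approx32.8$. If $T\ge\tau$, then $s_*=0$ and \eqref{eq:headline} only covers constant guesses. The informative statement is then the one with the kernel \eqref{eq:K}. Without short selling, $T|\Pi\theta|^2$ is the value for an investor who knows $\theta$ \citep{LZL}, so the same cost bound holds against the constrained benchmark. \epR
\end{remark}

The proof also shows that in the Gaussian location model, any mean squared error bound can be upgraded to an exponential moment bound by using more data.

\begin{corollary}
Let $0\le s<t$ and $\kappa=\frac12(\sqrt t-\sqrt s)^2$. For every estimator based on $s$ years with finite risk $r$ on $\Theta$, there is an estimator $\tilde\theta$ based on $t$ years such that
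\[
\E_\theta\exp\big(\kappa|\tilde\theta-\theta|^2\big)\le\exp\big(\kappa\,r(\theta)\big)\qquad\text{for all }\theta\in\Theta .
\]
\end{corollary}

\begin{proof}
Take $T=\kappa$ and $H=t$, so that $s_*=s$. By \eqref{eq:finite} and Lemma \ref{lem:compact}, some process $p$ satisfies $\ell_\theta(p)\le Tr(\theta)$ on $\Theta$. Put $\tilde\theta=T^{-1}\int_\tau^Hp_u\,du$ and use Jensen's inequality.
\end{proof}

\subsection{On the optimality of the kernel}

The extremal markets are those in which one asset out of many has a large drift, a classical configuration in sparse estimation \citep{DJHS}. Fix $v\in(0,H]$ and integers $q\ge1$, $N\ge2$ with $qN\le n$. Put $a^2=2(\log N)/v$. Let $\Theta_{q,N}$ be the set of vectors that have exactly one coordinate equal to $a$ in each of the first $q$ blocks of $N$ coordinates, and vanish elsewhere.

\begin{lemma}\label{lem:needle}
Let $\mu$ be uniform on $\Theta_{q,N}\subset\Theta$. For every $\alpha\in\A$,
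\[
\min_{\theta\in\Theta_{q,N}}R_\theta(\alpha)\le\log\E_0[1/F_\mu]\le qa^2\Big(\tfrac12\big(\sqrt H-\sqrt v\big)^2+\eps_N\Big),
\]
where $\eps_N$ depends only on $N,v,H$ and tends to $0$ as $N\to\infty$.
\end{lemma}

The proof is in Appendix \ref{app:needle}.

\begin{proof}[Proof of Theorem \ref{th:main} (iii)]
Fix $0<v<t\le H$, and take $q=1$, $n=N$. Let $\hat\theta_u=0$ for $u<t$. For $u\ge t$, let $\hat\theta_u=ae_I$, where $e_1,\dots,e_N$ is the canonical basis and $I$ maximizes $Y^i_t$. Put $\rho=(\sqrt v+\sqrt t)/2$. Under $\theta=ae_i$, comparing each $Y^j_t/\sqrt t$ with $a\rho$ gives
\[
\P_\theta(I\ne i)\le e^{-a^2(\sqrt t-\rho)^2/2}+Ne^{-a^2\rho^2/2}=e^{-a^2(\sqrt t-\rho)^2/2}+e^{-a^2(\rho^2-v)/2}.
\]
So on $\Theta_{1,N}$ the risk equals $a^2$ for $u<t$, and tends to $0$ as $N\to\infty$ for $u\ge t$. The hypothesis on $K'$ and Lemma \ref{lem:needle} give
\[
a^2K'([0,t))+o(1)\ge a^2\Big(T-\tfrac12\big(\sqrt H-\sqrt v\big)^2-\eps_N\Big).
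\]
Divide by $a^2$, let $N\to\infty$, and then let $v\uparrow t$. We obtain $K'([0,t))\ge k(t)=K([0,t))$.

For the last two assertions, take $K'=c\,\delta_s$. If $s>s_*$, the inequality fails at $t=s$, since $k(s)>0$. If $s=s_*$, the inequality at $t=H$ gives $c\ge T$.
\end{proof}

\subsection{Examples}

Throughout this subsection $T<\tau$, so that $s_*>0$.

\subsubsection{Arbitrary parameter sets}

Let $\mathcal M(t)$ be the minimax risk over $\Theta$ of estimators based on $t$ years. Let $\mathcal C$ be the infimum of $\sup_\Theta\Lambda$ over attainable costs. Theorem \ref{th:main} gives
\[
T\mathcal M(\tau+T)\le\mathcal C\le T\mathcal M(s_*).
\]
Suppose that $\Theta$ is invariant under positive scaling, as are sets of sparse vectors, monotone vectors or low-rank matrices. Then $\mathcal M(t)=\mathcal M(1)/t$. Hence, as $T/\tau\to0$,
\[
\mathcal C=\frac T\tau\,\mathcal M(1)\Big(1+O\big(\sqrt{T/\tau}\big)\Big),
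\]
uniformly in $n$ and $\Theta$.

\subsubsection{Shrinkage}

For $n\ge3$, the James--Stein estimator based on $s$ years has risk at most
\[
\frac2s+\frac{(n-2)|\theta|^2}{n-2+s|\theta|^2}
\]
\citep[Chapter 2]{Johnstone}. So one strategy, which does not use $|\theta|$, satisfies
\[
\log\big(1+Sh_\theta(\alpha)^2\big)\ge T\,\frac{s_*|\theta|^4}{n-2+s_*|\theta|^2}-\frac{2T}{s_*}\qquad\text{for all }\theta\in\R^n .
\]

\subsubsection{Sparse drifts}

Here the kernel gives the exact constant, without assuming that $T/\tau$ is small.

\begin{prop}\label{prop:sparse}
Fix $T<\tau$. Let $\Theta$ be the set of vectors in $\R^n$ with at most $q\ge1$ nonzero coordinates. As $n/q\to\infty$,
\[
\inf_{\alpha\in\A}\ \sup_{\theta\in\Theta}\big(T|\theta|^2-R_\theta(\alpha)\big)\sim\frac{2T}{\tau-T}\;q\log\frac nq .
\]
\end{prop}

The proof is in Appendix \ref{app:sparse}. For Kullback--Leibler prediction, which corresponds to logarithmic utility, \citet{MJ} found the constant $T/(\tau+T)$. That constant stays bounded as $T$ approaches $\tau$, whereas the Markowitz constant blows up.

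\section{Impact of learning on the Sharpe ratio}\label{sec:impact}

\subsection{The Bayesian risk premium}

We return to the setting of \citet{DNP}, so $\tau=0$ and the prior $\mu$ is known. Let $R(\mu,T)$ be the supremum of $R_\mu(\alpha)$ over strategies with $\E_\mu\int_0^T|\alpha_t|^2dt<\infty$ and $\E_\mu(X^\alpha)^2<\infty$. Under the hypotheses of their main theorem, this is their Bayesian risk premium at time $0$.

For a prior $\nu$ with finite second moment, put
\[
G(\nu,t)=\frac12\int_0^t\E_\nu\big|\E_\nu[B|\F_u]\big|^2du .
\]
This is the optimal expected logarithmic growth of wealth over $[0,t]$ \citep{KZ}. By Girsanov's theorem and the sufficiency of $Y_t$, it is also the relative entropy of the law of $Y_t$ under $\P_\nu$ with respect to $\mathcal N(0,tI)$. Its entropy-penalized version is
\[
\Gamma(\mu,t)=\inf_\nu\big\{2G(\nu,t)+\KL(\nu|\mu)\big\}.
\]

\begin{theorem}\label{th:premium}
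For every dimension, every horizon $T$ and every prior $\mu$ with finite second moment,
\[
\Gamma(\mu,T/3)\le R(\mu,T)\le\Gamma(\mu,T).
\]
The constant $1/3$ cannot be replaced by a larger dimension-free constant.
\end{theorem}

The proof is in Appendix \ref{app:premium}. Up to a factor $3$ in the horizon, the Markowitz investor's premium is thus twice the growth of a logarithmic investor whose prior is chosen by an opponent at an entropy price. The upper bound is an equality for a Dirac prior.

\subsection{Learning and non-learning strategies}

A non-learning strategy fixes an $\F_\tau$-measurable estimate $p$ and uses the known-drift feedback $\alpha_t=(1-X_t^\alpha)p$. Conditioning on $\F_\tau$ gives
\begin{equation}\label{eq:plug}
L_\theta(\alpha)=\log\E_\theta e^{T|p-\theta|^2}.
\end{equation}
For a long history, such a strategy comes close to Theorem \ref{th:main}, provided that the estimator is first regularized. Call $f:\R^n\to\R^n$ monotone if $(f(x)-f(x'))\cdot(x-x')\ge0$ for all $x,x'$. Posterior means, soft thresholding and projections onto convex sets are continuous and monotone.

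\begin{prop}\label{prop:explicit}
Let $s>0$ satisfy $\sqrt s+\sqrt{2T}<\sqrt\tau$, and put $\rho=\sqrt{s/\tau}$. Let $f$ be continuous and monotone, with $r(\theta)=\E_\theta|f(Y_s/s)-\theta|^2$ finite on $\Theta$. Let $x$ be the unique solution of
\[
\rho x+(1-\rho)f(x)=Y_\tau/\tau .
\]
Then the non-learning strategy with $p=f(x)$ attains the cost
\[
\Lambda(\theta)=\frac{T\,r(\theta)}{1-2T/(\sqrt\tau-\sqrt s)^2}.
\]
\end{prop}

\begin{proof}
The solution exists and is unique by the theorem of \citet{Minty}. Fix $\theta$ and write $Y_\tau/\tau=\theta+\xi/\sqrt\tau$, with $\xi$ standard Gaussian. The point $x'=\theta+\xi/\sqrt s$ has the law of $Y_s/s$, and $\rho(x'-x)=(1-\rho)(p-\theta)$. Monotonicity gives $(f(x')-p)\cdot(p-\theta)\ge0$. Hence $|p-\theta|\le|f(x')-\theta|$, and $\E_\theta|p-\theta|^2\le r(\theta)$.

Next, subtract the defining equations for two values of $\xi$, and take the scalar product with the difference of the two values of $p$. By monotonicity, $p$ is a Lipschitz function of $\xi$ with constant $1/(\sqrt\tau-\sqrt s)$.

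For a $1$-Lipschitz function $\varphi$ and $0<\kappa<1/2$, one has $\log\E e^{\kappa\varphi(\xi)^2}\le\kappa\,\E\varphi(\xi)^2/(1-2\kappa)$ \citep{AMS}. Apply this to $\varphi=(\sqrt\tau-\sqrt s)|p-\theta|$ with $\kappa=T/(\sqrt\tau-\sqrt s)^2$, and use \eqref{eq:plug}. The same inequality with a slightly larger $\kappa$ shows that the strategy is admissible.
\end{proof}

When $T/\tau\to0$, we may take $s=\tau(1-(T/\tau)^{1/4})^2\sim\tau$, and the cost is $(1+o(1))Tr(\theta)$. By Theorem \ref{th:main} (ii), every cost attained by a learning strategy is at least $T$ times the risk of some estimator based on $(1+o(1))\tau$ years. In this regime, continued learning can only reflect a small relative change in the sample length.

\section{Conclusion}\label{sec:concl}

With known volatility and a constant unknown drift, the dynamic Markowitz problem lies between two Gaussian estimation problems, with sample lengths $s_*$ and $\tau+T$. The comparison holds at every value of the drift, for every parameter set and in every dimension. The length $s_*$, and more generally the kernel $K$, cannot be improved in a dimension-free bound. Both come from the transport inequality for learning curves, which also bounds the Bayesian risk premium for general priors. We have not treated unknown volatility or time-varying drifts, and an explicit strategy reaching the exact length $s_*$ remains to be found.

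\appendix
\section{Proofs of the lemmas of Section \ref{sec:model}}\label{app:lemmas}

We begin with a change of measure. Let $\pi$ be progressively measurable, zero before $\tau$, with $\int|\pi_t|^2dt$ bounded. Write $\mathcal E$ for the stochastic exponential and $W^\theta_t=Y_t-\theta t$, and put
\[
D=\mathcal E\Big(-\int\pi\cdot dY\Big),\qquad\frac{d\tilde\P_\theta}{d\P_\theta}=\mathcal E\Big(-2\int\pi\cdot dW^\theta\Big)_H,\qquad\tilde Y_t=Y_t+2\int_0^t\pi_u\,du .
\]
By Girsanov's theorem, $\tilde Y$ has law $\P_\theta$ under $\tilde\P_\theta$. Expanding the exponentials gives
\begin{equation}\label{eq:tilt}
D_H^2=\frac{d\tilde\P_\theta}{d\P_\theta}\exp\int_\tau^H\big(|\pi_t|^2-2\pi_t\cdot\theta\big)dt,\qquad
\frac{d\tilde\P_\theta}{d\tilde\P_0}\Big|_{\F_t}=e^{\theta\cdot\tilde Y_t-|\theta|^2t/2}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:embed}]
Sufficiency follows from \eqref{eq:quad}. For necessity we may assume $X^\alpha\ne0$. The functions
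\[
f_\theta(c)=\E_\theta(1-cX^\alpha)^2-e^{\Lambda(\theta)-T|\theta|^2}
\]
are convex, continuous and coercive on $[0,\infty)$. By \eqref{eq:quad}, \eqref{eq:cost} and (M), the compact sets $\{f_\theta\le0\}$ have the finite intersection property. So they have a common point.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:trade}]
The process $p$ is a limit in $L^2(\P_0\otimes dt)$ of uniformly bounded simple processes, and each $\ell_\theta$ converges along such a sequence. It therefore suffices to prove the bound with $\eps=0$ when $p_t=p_i(Y_{[0,t_i]})$ on $(t_i,t_{i+1}]$, where $\tau=t_0<\dots<t_m=H$ and the $p_i$ are bounded Borel functionals.

Define $\pi$ and $\tilde Y$ recursively over these intervals, by $\pi_t=\Pi\,p_t(\tilde Y)$ and $\tilde Y=Y+2\int\pi\,du$. The strategy $\alpha=D\pi$ belongs to $\A_C$, and $1-X^\alpha=D_H$. For $y,\theta\in\R^n$,
\begin{equation}\label{eq:cone}
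|\Pi y|^2-2\,\Pi y\cdot\theta+|\Pi\theta|^2\le|y-\theta|^2 .
\end{equation}
Indeed, $y'=y-\Pi y$ and $\theta'=\theta-\Pi\theta$ lie in the polar cone of $C$, and are orthogonal to $\Pi y$ and $\Pi\theta$ respectively. So the right side minus the left side is $|y'-\theta'|^2-2\,y'\cdot\Pi\theta\ge0$. By \eqref{eq:tilt} and \eqref{eq:cone},
\[
\E_\theta D_H^2\le e^{-T|\Pi\theta|^2}\,\tilde\E_\theta\exp\int_\tau^H|p_t(\tilde Y)-\theta|^2dt=e^{\ell_\theta(p)-T|\Pi\theta|^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lower}]
Let $U_t=1-X^\alpha_t$ and, for $j\ge1$,
\[
\zeta=H\wedge\inf\Big\{t\ge\tau:\int_\tau^t|\alpha_u/U_u|^2du\ge j\Big\}.
\]
The process $U$ is a stochastic exponential until its first zero, and it can reach zero only if this integral diverges. So $U>0$ on $[\tau,\zeta]$. Use the change of measure above with $\pi=(\alpha/U)\mathbf 1_{[\tau,\zeta]}$. Then $D_H=U_\zeta$.

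For $\theta\in\Theta$, the process $e^{|\theta|^2(t-\tau)}U_t^2$ has drift $e^{|\theta|^2(t-\tau)}|U_t\theta-\alpha_t|^2$ under $\P_\theta$, and has an integrable supremum. It is thus a submartingale. By \eqref{eq:tilt},
\[
e^{L_\theta(\alpha)}\ge\E_\theta\big[e^{|\theta|^2(\zeta-\tau)}U_\zeta^2\big]=\tilde\E_\theta\exp\int_\tau^\zeta|\pi_t-\theta|^2dt .
\]
By Jensen's inequality, $\tilde\E_\theta\int_\tau^\zeta|\pi_t-\theta|^2dt\le L_\theta(\alpha)$. On $\{\zeta<H\}$ this integral is at least $j/2-T|\theta|^2$, so $\tilde\P_\theta(\zeta<H)\to0$ as $j\to\infty$. Moreover,
\begin{equation}\label{eq:stopped}
\tilde\E_\theta\int_\tau^H|\pi_t-\theta|^2dt\le L_\theta(\alpha)+T|\theta|^2\,\tilde\P_\theta(\zeta<H).
\end{equation}
Now draw $B$ from $\nu$ and the path from $\tilde\P_B$. By the second identity in \eqref{eq:tilt}, the posterior of $B$ given $\F_t$ is the usual posterior evaluated at $\tilde Y_t$. The pair $(B,\tilde Y_t)$ has the law of $(B,Y_t)$ under $\P_\nu$. So every $\F_t$-measurable estimator has Bayes risk at least $m_\nu(t)$. Integrate \eqref{eq:stopped} against $\nu$, and let $j\to\infty$ by dominated convergence.
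\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:compact}]
Under $\P_\theta$, the drift of $e^{2|\theta|^2(t-\tau)}(X^\alpha_t)^2$ is at least $|\alpha_t|^2/2$. Together with It\^o's isometry, this gives
\[
\tfrac12e^{-2T|\theta|^2}\,\E_\theta\int_\tau^H|\alpha_t|^2dt\le\E_\theta(X^\alpha)^2\le2(1+T|\theta|^2)\,\E_\theta\int_\tau^H|\alpha_t|^2dt .
\]
Hence, for each of the three functionals, $\E_\theta\int_\tau^H|\alpha_t|^2dt\le\Phi(\theta,J_\theta(\alpha))$, where $\Phi$ is continuous and nondecreasing in its second argument.

Choose $\theta_1,\theta_2,\dots$ in $\Theta$ such that the points $(\theta_i,w(\theta_i))$ are dense in the graph of $w$. Choose $\alpha^j\in\A_C$ with $J_{\theta_i}(\alpha^j)\le w(\theta_i)+1/j$ for $i\le j$. This sequence is bounded in $L^2(\P_{\theta_1}\otimes dt)$. By Mazur's lemma, convex combinations $\bar\alpha^j$ of $\{\alpha^l:l\ge j\}$ converge in that space to a $C$-valued process $\alpha$. Along a subsequence they converge almost everywhere, and their gains converge almost surely.

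The functionals are convex and the measures $\P_\theta$ are equivalent. So Fatou's lemma gives
\[
J_\theta(\alpha)\le w(\theta),\qquad\E_\theta\int_\tau^H|\alpha_t|^2dt\le\Phi(\theta,w(\theta))
\]
for $\theta=\theta_i$ and all $i$. Both left sides are lower semicontinuous in $\theta$, by Fatou's lemma and the continuity of $\theta\mapsto d\P_\theta/d\P_0$. By density in the graph of $w$, both bounds extend to $\Theta$.
\end{proof}

\section{Proof of Lemma \ref{lem:needle}}\label{app:needle}

Let $\varsigma=\min_{\theta\in\Theta_{q,N}}Sh_\theta(\alpha)$. We may assume $\varsigma>0$, since $\E_0[1/F_\mu]\ge1$. Let $\bar X$ be the average of the variables $X^\alpha(gY)$, where $g$ runs over the permutations of coordinates within each block. The mean is linear and the standard deviation is subadditive, so $\bar X$ has Sharpe ratio at least $\varsigma$ under each $\theta\in\Theta_{q,N}$. These permutations act transitively on $\Theta_{q,N}$. Hence $\bar X$ has the same law under all these $\P_\theta$, and so under $\P_\mu$. Also $\E_0\bar X=0$. The proof of \eqref{eq:HJ} now gives $1+\varsigma^2\le\E_0[1/F_\mu]$.

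The blocks are independent under $\P_0$ and $F_\mu$ is a product over blocks, so it remains to treat $q=1$. With $Y^*=\max_{i\le N}Y_H^i$,
\[
1/F_\mu\le Ne^{a^2H/2-aY^*}=e^{a^2(v+H)/2-aY^*}.
\]
Fix $\eta\in(0,1)$ and put $y=(1-\eta)a\sqrt{vH}=(1-\eta)\sqrt{2H\log N}$. For large $N$ we have $N\,\P_0(Y^1_H>y)\ge N^\eta$, and therefore $\P_0(Y^*\le y)\le e^{-N^\eta}$. By Cauchy--Schwarz and $Y^*\ge Y^1_H$,
\[
\E_0e^{-aY^*}\le e^{-ay}+e^{a^2H}e^{-N^\eta/2}\le2e^{-ay}
\]
for large $N$, since $e^{a^2H+ay}$ is a fixed power of $N$. Thus
\[
\log\E_0[1/F_\mu]\le a^2\Big(\frac{v+H}2-(1-\eta)\sqrt{vH}\Big)+\log2 .
\]
As $\eta$ is arbitrary, the lemma follows. \qed

\section{Proof of Proposition \ref{prop:sparse}}\label{app:sparse}

Minimizing over $\sqrt v$ shows that $\frac{Tv}{\tau-T}+\frac12(\sqrt H-\sqrt v)^2\ge T$, with equality at $v_0=(\tau-T)^2/H$. Hence
\begin{equation}\label{eq:slope}
k(v)\le\frac{Tv}{\tau-T}\quad\text{for all }v\ge0,\qquad\text{with equality at }v_0\in(s_*,H).
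\end{equation}

\noindent\textbf{Lower bound.} Apply Lemma \ref{lem:needle} with $v=v_0$ and $N=\lfloor n/q\rfloor$. Every strategy loses at least
\[
qa^2\big(k(v_0)-\eps_N\big)=2q\log N\,\Big(\frac T{\tau-T}-o(1)\Big)
\]
at some point of $\Theta_{q,N}\subset\Theta$.

\smallskip\noindent\textbf{Upper bound.} Fix $\eps>0$ and put $\lambda^2=2(1+\eps)\log(n/q)$. For $t\ge s_*$, use hard thresholding:
\[
\hat\theta^i_t=\frac{Y^i_t}t\,\mathbf 1\{|Y_t^i|>\lambda\sqrt t\}.
\]
With $x=\sqrt t\,\theta_i$ and $\xi$ standard Gaussian, $t$ times the risk of coordinate $i$ equals
\[
\E\big[\xi^2\mathbf 1\{|x+\xi|>\lambda\}\big]+x^2\,\P(|x+\xi|\le\lambda).
\]
The zero coordinates contribute $O(n\lambda e^{-\lambda^2/2})=o(q)$ in total. For a nonzero coordinate, Chebyshev's inequality bounds this expression by
\[
1+(1+1/\eps)^2+x^2\mathbf 1\{|x|\le(1+\eps)\lambda\}.
\]
Since $\int t^{-1}K(dt)<\infty$, we obtain from \eqref{eq:slope}, uniformly on $\Theta$,
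\[
\int r_t(\theta)K(dt)\le\sum_{i:\theta_i\ne0}\theta_i^2\,k\Big(\frac{(1+\eps)^2\lambda^2}{\theta_i^2}\Big)+O(q)\le\frac{T}{\tau-T}(1+\eps)^2q\lambda^2+O(q),
\]
where the $O(q)$ terms depend on $\eps$, $\tau$ and $T$. Apply Theorem \ref{th:main} (i), let $n/q\to\infty$, and then let $\eps\to0$. \qed

\section{Proof of Theorem \ref{th:premium}}\label{app:premium}

Here $\tau=0$ and $H=T$. Put $e_\nu(t)=\E_\nu|B|^2-m_\nu(t)$. This function is nonnegative and nondecreasing, and $2G(\nu,t)=\int_0^te_\nu(u)du$.

\smallskip\noindent\textbf{1. Upper bound.} A strategy in the definition of $R(\mu,T)$ is admissible for a Borel set $\Theta$ of full $\mu$-measure. Let $c\ge0$, and let $\nu$ have finite second moment and $\KL(\nu|\mu)<\infty$. By Jensen's inequality and Lemma \ref{lem:lower},
\[
\log\E_\mu(1-cX^\alpha)^2\ge\int\big(L_\theta(c\alpha)-T|\theta|^2\big)\nu(d\theta)-\KL(\nu|\mu)\ge-2G(\nu,T)-\KL(\nu|\mu).
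\]
By \eqref{eq:quad}, $R(\mu,T)\le\Gamma(\mu,T)$.

\smallskip\noindent\textbf{2. Lower bound for finitely supported $\mu$.} Let $\mathcal P$ be as in Proposition \ref{prop:bayes}, for the support of $\mu$. The function
\[
\Psi(p)=\log\sum_\theta\mu_\theta\,e^{\ell_\theta(p)-T|\theta|^2}
\]
is convex and continuous, so it has a minimizer $p^*$ on $\mathcal P$. By Lemma \ref{lem:trade} and \eqref{eq:quad}, $R(\mu,T)\ge-\Psi(p^*)$. Let $\nu_\theta$ be proportional to $\mu_\theta e^{\ell_\theta(p^*)-T|\theta|^2}$. The convex function $\sum_\theta\nu_\theta\ell_\theta$ has the same directional derivatives as $\Psi$ at $p^*$, so $p^*$ minimizes it too. Proposition \ref{prop:bayes} gives
\[
-\Psi(p^*)=\KL(\nu|\mu)+\sum_\theta\nu_\theta\big(T|\theta|^2-\ell_\theta(p^*)\big)\ge\KL(\nu|\mu)+\int e_\nu\,dK .
\]
For $0\le t\le T$,
\[
K((t,T])=\tfrac12\big(\sqrt T-\sqrt t\big)^2=\frac T3-t+\frac16\big(3\sqrt t-\sqrt T\big)^2\ge\frac T3-t .
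\]
As $e_\nu$ is nonnegative and nondecreasing, $\int e_\nu\,dK\ge\int_0^{T/3}e_\nu(u)du$. We have found $\nu$ with
\begin{equation}\label{eq:nu}
2G(\nu,T/3)+\KL(\nu|\mu)\le R(\mu,T).
\end{equation}

\noindent\textbf{3. General priors.} We first recall why the complete-market formula
\begin{equation}\label{eq:complete}
R(\mu,T)=\log\E_0[1/F_\mu]
\end{equation}
holds. One inequality is \eqref{eq:HJ}. For the other, view $F_\mu$ as a smooth positive function of $Y_T$. Take smooth compactly supported functions $0\le\chi_j\uparrow1$, and put $g_j=\chi_j/(F_\mu\,\E_0[\chi_j/F_\mu])$. Then $\E_0g_j(Y_T)=1$, so $1-g_j(Y_T)$ is the gain of a bounded strategy. Moreover $\E_\mu g_j(Y_T)^2\le1/\E_0[\chi_j/F_\mu]$. Letting $j\to\infty$ proves \eqref{eq:complete}.

Now let finitely supported priors $\mu_j$ converge weakly to $\mu$. Then $F_{\mu_j}\to F_\mu$ pointwise. By tightness, $1/F_{\mu_j}\le c\,e^{c|Y_T|}$ for some constant $c$. Hence $R(\mu_j,T)\to R(\mu,T)<\infty$, by \eqref{eq:complete} and dominated convergence.

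Let $\nu_j$ satisfy \eqref{eq:nu} for $\mu_j$. The entropies $\KL(\nu_j|\mu_j)$ are bounded and $(\mu_j)$ is tight, so $(\nu_j)$ is tight. Let $\nu$ be a weak limit point. Both terms on the left of \eqref{eq:nu} are relative entropies, and so are weakly lower semicontinuous. Thus \eqref{eq:nu} holds for $\nu$ and $\mu$, with $G$ read as a relative entropy. Finite entropy with respect to a Gaussian law forces a finite second moment for $Y_{T/3}$, and hence for $\nu$. This proves $\Gamma(\mu,T/3)\le R(\mu,T)$.

\smallskip\noindent\textbf{4. Sharpness.} Let $\mu$ be uniform on $\Theta_{1,N}$ with $v=T/9$, so that $2\log N=a^2T/9$. By \eqref{eq:complete} and Lemma \ref{lem:needle},
\[
R(\mu,T)\le a^2\big(2T/9+\eps_N\big).
\]
For $\nu\ll\mu$, the chain rule for relative entropy gives $G(\nu,t)=a^2t/2-I(B;Y_t)$, and the mutual information $I(B;Y_t)$ is at most $\log N$. Hence $\Gamma(\mu,t)\ge a^2(t-T/9)$. For any fixed $t>T/3$, this exceeds $R(\mu,T)$ when $N$ is large. \qed

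\end{document}
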